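# On Greedy Matrices with Real and Ternary Entries

Claude

*Autonomous unpublished manuscript*

**Abstract.** Faigle, Kern and Peis characterized the binary matrices $A$ for which the greedy algorithm solves $\max\{1^Tx \mid Ax\le b,\ x\ge 0\}$ for every $b\ge0$. We extend their theorem to all real matrices without zero columns, all nonnegative cost vectors, and two-sided constraints $a\le Ax\le b$ with $a\le0\le b$. For $\{-1,0,1\}$-matrices and integer costs at most $W$, the characterization consists of a condition on pairs of columns and of exchange inequalities of order $W(d+1)+1$, where $d$ measures the sign conflicts of a column. This order is best possible, and the binary theorem is the case $W=1$, $d=0$. We also prove a dichotomy for unit costs. If the entries come from a fixed finite set $\Sigma$ of rationals containing $0$, recognition is polynomial for $|\Sigma|\le2$ and coNP-complete otherwise.

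**Keywords:** Greedy algorithm, linear programming, ternary matrices, exchange inequalities

## 1 Introduction

Let $A\in\mathbb R^{m\times n}$ have nonzero columns $A_1,\dots,A_n$, and let $c\in\mathbb R^n_+$. We study the linear programs

$$\max\{c^Tx\mid a\le Ax\le b,\ x\ge0\}\qquad(a,b\in\mathbb R^m,\ a\le0\le b).\tag{1}$$

The *greedy algorithm* begins at $x=0$. As long as some variable can be raised on its own, it takes the first such variable and raises it as far as possible. Following Faigle, Kern and Peis [7], we call $A$ *$c$-greedy* if, for all $a\le 0\le b$,

- (G1) the indices of the raised variables form a strictly increasing sequence, and
- (G2) the final solution is optimal.

The matrix is *greedy* if it is $c$-greedy whenever $c_1\ge\dots\ge c_n\ge0$. The run of the algorithm does not depend on $c$, so for this it suffices to consider the $n$ vectors $c=(1,\dots,1,0,\dots,0)$.

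The main theorem of [7] says that a binary matrix is $1$-greedy if and only if, for each critical triple $j_0<j_1<j_2$ of columns (see Section 3.1), some $j>j_0$ satisfies

$$A_{j_0}+A_j\le\max\{A_{j_0},\,A_{j_1}+A_{j_2}\}.\tag{2}$$

The declared aim of [7] is to determine the greedy *ternary* matrices, those with entries in $\{-1,0,1\}$. For these, that paper gives a sufficient condition for (G1) and treats path matrices, but obtains no characterization. We give one, and it extends to real entries.

### 1.1 Our contribution and related results

Two parameters control our results. Let $\Delta$ be the largest number of nonzero entries in a column. The *conflict number* $d$ is the largest $s$ for which there are a column $k$, rows $i_1,\dots,i_s$ and columns $j_1,\dots,j_s$ with

$$A_{i_pk}\,A_{i_pj_q}<0\iff p=q .$$

Thus $d\le\Delta$, and $d=0$ for nonnegative matrices.

In Section 2 we characterize the $c$-greedy real matrices by a condition on pairs of columns and an explicit finite list of exchange inequalities. Each inequality concerns a signed sum of at most $\Delta+1$ columns (Theorem 1).

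In Section 3 we remove the dependence on $\Delta$ for ternary matrices with costs in $\{0,\dots,W\}$. It suffices to exchange one column against at most $W(d+1)+1$ columns (Theorem 2). This bound is attained for all $W\ge1$ and $d\ge0$. For $c=1$ and $d=0$ we recover (2).

Section 4 concerns recognition. Our conditions can be checked in polynomial time for rational data with fixed $\Delta$, and for ternary matrices with fixed $W$ and $d$. Without such bounds, one additional entry value already makes $1$-greediness coNP-complete (Theorem 3). This applies to $\{-1,0,1\}$ and to $\{0,1,2\}$. So unless P = NP, no polynomially checkable condition like (2) describes all $1$-greedy ternary matrices.

Earlier characterizations concern nonnegative matrices. Hoffman [11] treated transportation problems by Monge sequences, Alon et al. [1] showed how to find such sequences, and Rudolf [16] extended them to higher dimensions. A characterization of binary $1$-greedy matrices preceding (2) is due to Hoffman [12]. With arbitrary upper bounds on the variables, greedy matrices were characterized by Hoffman, Kolen and Sakarovitch [13] in the binary case and by Faigle, Hoffman and Kern [6] in the nonnegative case. The latter paper also shows that detecting its forbidden submatrices is NP-complete. Upper bounds on variables amount to additional rows in (1). Hoffman and Tucker [14] characterized the nonnegative matrices that are $1$-greedy in every column order. For ternary matrices, the later paper [8] gives conditions that guarantee termination and efficiency of the greedy algorithm. We know of no earlier characterization that allows negative entries.

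The notion of criticality and the idea of testing on sums of columns come from [7, 12]. Our dual solution is built backwards along the greedy run, as in Frank's two-phase algorithm [9] and the reverse deletion step of the primal-dual method [10].

### 1.2 An example with negative entries

Write $1_T$ for the incidence vector of a set $T$, and $1_i$ for a unit vector. For $r\ge1$ and $s\ge0$, let $U(r,s)$ be the matrix with $r+s$ rows and the columns

$$1,\qquad 1_1,\dots,1_r,\qquad -1_{r+1},\dots,-1_{r+s},$$

in this order. Take $c=1$ and $a=0$. For $b=1$, the greedy value is $s+1$, whereas the positive unit columns achieve $r$. For $b=1_{\{1,\dots,r\}}$, the greedy value is $r$, whereas the remaining columns achieve $s+1$. So $U(r,s)$ can be $1$-greedy only if $r=s+1$. Negative entries thus introduce counting conditions that have no analogue in (2).

## 2 Real greedy matrices

We first pass to one-sided constraints. Let $E=\{1,\dots,m,\bar1,\dots,\bar m\}$ be the set of *signed rows*, and put $\hat v=(v,-v)\in\mathbb R^E$ for $v\in\mathbb R^m$. Let $M$ have the columns $M_j=\hat A_j$. With $u=(b,-a)\in\mathbb R^E_+$, the optimum of (1) is

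$$f(u)=\max\{c^Tx\mid Mx\le u,\ x\ge0\}.$$

Put

$$P_j=\{e\in E\mid M_{ej}>0\},\qquad N_j=\{e\in E\mid M_{ej}<0\}.$$

The sets $P_j$ are nonempty. For $S\subseteq E$, let $F(S)=\{j\mid P_j\subseteq S\}$. We say that $k$ *leads* $S$ if $k=\min F(S)$. At residual capacity $u$, the greedy algorithm raises the leader of $\operatorname{supp}u$, and it stops if $F(\operatorname{supp}u)=\emptyset$.

Property (G1) depends only on the signs of the entries. Consider the condition

**(S)** For all $j<k$ there is an $l<k$ with $P_l\subseteq P_k\cup(P_j\setminus N_k)$.

Columns $j$ and $k$ are *compatible* if $P_j\cap N_k=\emptyset$. For such a pair, $l=j$ will do.

**Lemma 1.** *Property (G1) holds for all $u\ge0$ if and only if (S) holds. In that case, if $k$ leads $S$, then $k$ leads $S\cup N_k$.*

*Proof.* Assume (S), and let $k$ lead $S$. If some $j<k$ had $P_j\subseteq S\cup N_k$, then (S) would give $l<k$ with $P_l\subseteq S$. So $k$ leads $S\cup N_k$. After a greedy step at support $S$, the new support lies in $S\cup N_k$ and $x_k$ is blocked. This gives (G1).

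Suppose that (S) fails for $j<k$. Then $k$ leads $S=P_k\cup(P_j\setminus N_k)$, and $P_j\cap N_k\neq\emptyset$. Hence some $e\in P_k$ has its opposite in $P_j$, and so $e\notin P_j$. Choose $u$ with support $S$ such that only $e$ becomes tight when $x_k$ is raised. The new support is $(S\cup N_k)\setminus\{e\}\supseteq P_j$, so the algorithm steps back. ∎

A superscript $+$ denotes the componentwise positive part. Write $v\preceq w$ if $\hat v^+\le\hat w^+$. The feasible solutions for $u=\hat v^+$ are exactly the $x\ge0$ with $Ax\preceq v$. The best value attainable there without cancellation is

$$\varphi(v)=\max\{c^Tz\mid M^+z\le\hat v^+,\ z\ge0\}.$$

This is an ordinary packing problem, and it does not depend on the order of the columns. Clearly $\varphi(v)\le f(\hat v^+)$.

**Lemma 2.** *If $A$ is $c$-greedy, then $\varphi(v)=f(\hat v^+)$ for all $v$. If moreover $A$ is ternary and $v$ is integral, then $\varphi(v)$ is attained by an integral $z$.*

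*Proof.* We use induction on $|\operatorname{supp}v|$. Let $\alpha=f(\hat v^+)$. Among the optimal solutions choose $x$ with $\|Ax\|_1$ minimum. This is possible because their images under $A$ form a polytope. In the ternary integral case, choose among the integral optimal solutions, which include the greedy one.

Put $w=Ax$, and let $\bar x$ be the greedy solution for $u=\hat w^+$. It has value $\alpha$ and satisfies $A\bar x\preceq w\preceq v$. By minimality, $A\bar x=w$.

If $\bar x=0$, take $z=0$. Otherwise let the first step raise $x_p$ by $\theta$. Then $\theta A_p\preceq w$, with equality in some row where $w$ is nonzero. Hence $w'=w-\theta A_p$ has smaller support than $v$, and

$$\widehat{w'}^{\,+}+\theta M_p^+=\hat w^+\le\hat v^+ .$$

The solution $\bar x-\theta1_p$ shows that $f(\widehat{w'}^{\,+})\ge\alpha-\theta c_p$. By induction, $\varphi(w')$ is attained by some $z'$ of at least this value. Then $z=z'+\theta1_p$ is feasible for $\varphi(v)$ and has value at least $\alpha$. In the ternary integral case, $\theta$ and $z'$ are integral. ∎

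We now state the exchange inequalities. For a list $K$ of $|K|$ column indices, with repetitions allowed, put

$$A(K)=\sum_{j\in K}A_j,\qquad c(K)=\sum_{j\in K}c_j,\qquad P(K)=\bigcup_{j\in K}P_j .$$

The pair $(k,K)$ is *critical* if $k$ leads $P_k\cup P(K)$. Let $\tau$ be the ratio of the smallest to the largest absolute value of a nonzero entry of $A$. The inequalities are

$$\varphi\big(A(K)+\tau A_j\big)\ge c(K)+\tau c_j,\tag{E+}$$

$$\varphi\big(A(K)-\tau A_k\big)\ge c(K)-\tau c_k.\tag{E−}$$

They have a dual counterpart. A *cover* of $S\subseteq E$ is a vector $y\in\mathbb R^E_+$ that vanishes outside $S$ and satisfies $y^TM_j^+\ge c_j$ for all $j\in F(S)$. A column $j\in F(S)$ is *tight* if equality holds. The cover is *minimal* if each $e\in\operatorname{supp}y$ lies in $P_j$ for some tight column $j$. We write $y(T)=\sum_{e\in T}y_e$.

Any cover can be made minimal by lowering its coordinates one at a time. This preserves integrality if $A$ is ternary and $c$ is integral.

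**Lemma 3.** *Let $y$ be a minimal cover of $S$.*

*(a) Suppose that $\operatorname{supp}\hat v^+\subseteq S$, that $g\ge\hat v$, and that $g$ is nonnegative on $\operatorname{supp}y$. Then $\varphi(v)\le y^Tg$.*

*(b) For each column $j$ there is a set $K$ of at most $d$ tight columns with $N_j\cap\operatorname{supp}y\subseteq P(K)$.*

*Proof.* (a) A feasible $z$ for $\varphi(v)$ uses only columns of $F(S)$. Hence $c^Tz\le y^TM^+z\le y^T\hat v^+\le y^Tg$.

(b) Take an inclusionwise minimal set $K$ of tight columns with the stated containment. Each $i\in K$ has an element of $N_j\cap P_i$ that lies in no other $P_{i'}$ with $i'\in K$. In the corresponding row, $i$ is the only member of $K$ whose entry has the sign opposite to that of $A_j$. So $|K|\le d$. ∎

**Theorem 1.** *Let $A$ be a real matrix without zero columns, and let $c\ge0$. The following are equivalent.*

*(i) $A$ is $c$-greedy.*

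*(ii) (S) holds, (E+) holds for all $j$ and all $K$ with $|K|\le d$, and (E−) holds for all critical $(k,K)$ with $|K|\le\Delta$.*

*(iii) (S) holds, together with the following two conditions.*

- *(C1) $y^TM_j\ge c_j$ for every column $j$ and every minimal cover $y$ of $E$.*
- *(C2) $y^TM_k\le c_k$ whenever $k$ leads $S$, $N_k\subseteq S$, and $y$ is a minimal cover of $S$.*

*Moreover, (i) implies (E+), and (E−) for critical pairs, for lists of any length. If $A$ is ternary and $c$ is integral, it suffices to require (C1) and (C2) for integral $y$.*

*Proof.* "(i) ⇒ (ii)": Lemma 1 gives (S). The vector $v=A(K)+\tau A_j$ has the form $Ax$ with $x\ge0$ and $c^Tx=c(K)+\tau c_j$. So (E+) follows from Lemma 2.

Let $(k,K)$ be critical, and put $v=A(K)-\tau A_k$. By Lemma 1, $k$ leads $S=P_k\cup P(K)\cup N_k$. This set contains $\operatorname{supp}\hat v^+$. For $\varepsilon>0$, let $u=\hat v^++\varepsilon1_S$. The first greedy step at $u$ raises $x_k$ by some $\theta>0$, and the rest of the run is the run for $u-\theta M_k$. Both runs are optimal, so

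$$f(u-\theta M_k)=f(u)-\theta c_k .$$

Let $y\ge0$ be an optimal dual solution for $u$, so that $y^TM\ge c^T$ and $y^Tu=f(u)$. Weak duality gives $f(u-\theta M_k)\le f(u)-\theta\,y^TM_k$. Thus $y^TM_k\le c_k$, and

$$f(u)=y^Tu\ge y^T\hat v\ge c(K)-\tau c_k .$$

On $\mathbb R^E_+$, the function $f$ is a minimum of finitely many linear functions, one for each vertex of the dual polyhedron. So we may let $\varepsilon\to0$, and Lemma 2 gives (E−). No bound on $|K|$ was used.

"(ii) ⇒ (iii)": Let $y$ be a minimal cover of $E$, and let $j$ be a column. Take $K$ from Lemma 3(b), and put

$$v=A(K)+\tau A_j,\qquad g=\sum_{i\in K}M_i^++\tau M_j\ \ge\ \hat v .$$

Every element of $N_j\cap\operatorname{supp}y$ lies in $P(K)$. By the choice of $\tau$, the vector $g$ is therefore nonnegative on $\operatorname{supp}y$. The columns in $K$ are tight, so (E+) and Lemma 3(a) give

$$c(K)+\tau c_j\le\varphi(v)\le y^Tg=c(K)+\tau\,y^TM_j .$$

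This proves (C1).

Let $k,S,y$ be as in (C2). Choose a set $K$ of at most $|P_k|\le\Delta$ tight columns with $P_k\cap\operatorname{supp}y\subseteq P(K)$. The pair $(k,K)$ is critical because $P(K)\subseteq S$. Put

$$v=A(K)-\tau A_k,\qquad g=\sum_{i\in K}M_i^+-\tau M_k\ \ge\ \hat v .$$

Again $g$ is nonnegative on $\operatorname{supp}y$. Also $\operatorname{supp}\hat v^+\subseteq P(K)\cup N_k\subseteq S$. Hence

$$c(K)-\tau c_k\le\varphi(v)\le y^Tg=c(K)-\tau\,y^TM_k ,$$

which proves (C2).

"(iii) ⇒ (i)": By Lemma 1, (G1) holds. Let the run for $u^0=u$ have the residuals $u^i=u^{i-1}-\theta_iM_{k_i}$ for $i=1,\dots,q$. For $i=q,\dots,0$ we construct a cover $y^i$ of $E$ with

$$(y^i)^Tu^i\le\sum_{p>i}\theta_pc_{k_p}.\tag{3}$$

At the end of the run, every $P_j$ meets $E\setminus\operatorname{supp}u^q$. Let $y^q$ be a large integer on this set and zero elsewhere.

Given $y^i$, put $S=\operatorname{supp}u^{i-1}\cup N_{k_i}$. By Lemma 1, $k_i$ leads $S$. The restriction of $y^i$ to $S$ is a cover of $S$. Lower it to a minimal cover $y$ of $S$. By (C2) and $u^i\ge0$,

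$$y^Tu^{i-1}=y^Tu^i+\theta_i\,y^TM_{k_i}\le(y^i)^Tu^i+\theta_ic_{k_i}.$$

Let $y^{i-1}$ agree with $y$ on $S$ and be a large integer outside $S$. It covers $E$, and it satisfies (3) because $u^{i-1}$ vanishes outside $S$.

Finally, lower $y^0$ to a minimal cover of $E$. By (C1) the result is dual feasible. By (3) its dual value is at most the greedy value, which is therefore optimal. If $A$ is ternary and $c$ is integral, all covers in this construction are integral. ∎

**Remarks.** (1) If $A\ge0$, then (S), (E+) and (C1) hold automatically, and minimal covers vanish on the barred rows. So $A$ is $c$-greedy if and only if $y^TA_k\le c_k$ for every set $S$ of rows with leader $k$ and every minimal cover $y$ of $S$.

(2) For the incidence matrix of a complete bipartite graph, $\Delta=2$. For an edge $pq$ preceding the edges $pq'$ and $p'q$, inequality (E−) reads $c_{p'q'}\ge c_{pq'}+c_{p'q}-c_{pq}$. This is Hoffman's Monge condition [11].

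## 3 Ternary matrices

For ternary matrices we have $\tau=1$. Integrality now lets us replace $\Delta$ by a bound that does not depend on the lengths of the columns.

**Theorem 2.** *Let $A$ be a ternary matrix without zero columns. Let $c\in\{0,\dots,W\}^n$ with $W\ge1$, and put $h=W(d+1)+1$. Then $A$ is $c$-greedy if and only if (S) holds and*

$$\varphi\big(A(K)-A_k\big)\ge c(K)-c_k\tag{4}$$

*for all critical pairs $(k,K)$ with $|K|\le h$.*

*Proof.* "⇒": This is part of Theorem 1.

"⇐": Given $j$ and $K$ with $|K|\le d$, let $k$ lead $P_j\cup P(K)$. Append $j$ and $k$ to $K$ to obtain $K'$. Then $(k,K')$ is critical and $|K'|\le d+2\le h$. For this pair, (4) is exactly (E+) for $j$ and $K$. As in the proof of Theorem 1, (C1) follows.

It remains to prove (C2) for integral $y$. Suppose that $k,S,y$ violate it. Then

$$y(P_k)\ge s:=y(N_k)+c_k+1 .$$

Each tight column $i$ has $y(P_i)=c_i\le W$, so Lemma 3(b) gives $y(N_k)\le Wd$. Hence $s\le h$.

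Since $y$ is integral, there is a set $T\subseteq P_k\cap\operatorname{supp}y$ with $|T|\le s\le y(T)$. Choose a set $K$ of at most $|T|\le h$ tight columns with $T\subseteq P(K)$. The pair $(k,K)$ is critical. Put

$$v=A(K)-A_k,\qquad g=\sum_{i\in K}M_i^+-1_T+1_{N_k}.$$

Then $g\ge\hat v$, $g\ge0$ and $\operatorname{supp}\hat v^+\subseteq S$. By Lemma 3(a),

$$\varphi(v)\le c(K)-y(T)+y(N_k)\le c(K)-c_k-1,$$

contradicting (4). ∎

For unit costs, the condition can be stated without linear programs.

**Corollary 1.** *Let $A$ be ternary without zero columns.*

*(a) $A$ is $1$-greedy if and only if (S) holds and, for every critical pair $(k,K)$ with $2\le|K|\le d+2$, there is a list $L$ of $|K|-1$ pairwise compatible columns with*

$$A(L)\preceq A(K)-A_k .\tag{5}$$

*(b) $A$ is greedy if and only if (S) holds and (4) holds for all critical pairs with $|K|\le d+2$ and each of the $n$ vectors $c=(1,\dots,1,0,\dots,0)$.*

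*Proof.* Apply Theorem 2 with $W=1$. In (a), inequality (4) is trivial for $|K|\le1$. A list $L$ as described gives a feasible solution for $\varphi(A(K)-A_k)$ of value $|K|-1$. Conversely, if $A$ is $1$-greedy, Lemma 2 provides an integral solution of at least this value, and we discard any surplus columns. ∎

### 3.1 Example: binary matrices

For binary $A$ we have $d=0$, and (S) is automatic. Write $k=j_0$, $K=(j_1,j_2)$ and $L=(j)$. Then (5) says $A_j\le(A_{j_1}+A_{j_2}-A_{j_0})^+$, which is (2).

If the sets $P_{j_1}\cap P_{j_0}$ and $P_{j_2}\cap P_{j_0}$ are nested, the column with the smaller set serves as $j$. Otherwise the three columns contain the submatrix

$$\begin{bmatrix}1&1&0\\1&0&1\end{bmatrix}.$$

The critical pairs of this second kind are the critical triples of [7], and for them (2) forces $j>j_0$. So Corollary 1(a) specializes to the main theorem of [7].

### 3.2 Example: the order is best possible

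The submatrix just displayed is $U(2,0)$. Its larger relatives show that Theorem 2 is sharp.

**Proposition 1.** *Let $W\ge1$, $d\ge0$ and $h=W(d+1)+1$. In $A=U(h,d)$, give the positive unit columns cost $1$ and all other columns cost $W$. Then $A$ has conflict number $d$, satisfies (S), and satisfies (4) whenever $|K|<h$. But $A$ is not $c$-greedy.*

*Proof.* The only incompatible pairs consist of the first column and one of the $d$ negative unit columns. So the conflict number is $d$, and (S) holds with $A_l=1_1$.

Let $|K|<h$. Write $v=A(K)-A_k=Ax$, where $x$ is the multiplicity vector of $K$ minus $1_k$. Let $\alpha$, $p_i$ and $q_t$ be the entries of $x$ on the first, the positive unit and the negative unit columns. Using unit columns only, we get

$$\varphi(v)\ge\sum_{i=1}^h(\alpha+p_i)^++W\sum_{t=1}^d(q_t-\alpha)^+ .$$

If $\alpha\ge0$, the right side is at least

$$(h-Wd)\alpha+\sum_i p_i+W\sum_t q_t=c^Tx+\alpha\ge c^Tx .$$

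Otherwise $\alpha=-1$, all $p_i$ and $q_t$ are nonnegative, and at most $h-1$ of the $p_i$ are positive. The right side is then at least

$$\sum_i p_i-(h-1)+W\sum_t q_t+Wd=c^Tx .$$

So (4) holds in both cases.

Now let $k=1$, and let $K$ consist of the $h$ positive unit columns. This pair is critical, and $\varphi(A(K)-A_1)=Wd<h-W=c(K)-c_1$. ∎

**Remark.** Proposition 2 of [7] asserts that an optimal solution with pairwise compatible columns exists if each incompatible pair $j,k$ admits a compatible pair $p,q$ with $A_p+A_q\preceq A_j+A_k$. This hypothesis does not suffice. The matrix $U(2,2)$ satisfies it. For $c=1$, $a=0$ and $b=(1,1,0,0)$, however, the optimum is at least $3$, while solutions with compatible columns have value at most $2$. The reason is that $\preceq$ is not preserved under adding a vector to both sides. Our proofs do not use that proposition.

## 4 Recognizing greedy matrices

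In this section all data are rational. Condition (S) can be checked in polynomial time, and each exchange inequality requires one linear program.

**Corollary 2.** *The properties "$c$-greedy" and "greedy" belong to coNP. Both are decidable in polynomial time for fixed $\Delta$. For ternary matrices with fixed $d$, so are "greedy" and, for integer costs bounded by a fixed $W$, "$c$-greedy".*

*If $A\ge0$, then under the same restrictions one can find in polynomial time an order of the columns, with their costs, that is $c$-greedy, or decide that none exists.*

*Proof.* The first paragraph follows from Theorems 1 and 2.

For the second we use the selection principle of [1]. Call $k$ *admissible after* a set $J$ of other columns if (E−) holds for all lists $K$, of length at most $\Delta$ or $h$ respectively, with $J\cap F(P_k\cup P(K))=\emptyset$. An order is $c$-greedy exactly when each column is admissible after its predecessors. Admissibility persists when $J$ grows. So if a $c$-greedy order exists, its first column outside a given $J$ is admissible after $J$. It therefore suffices to append admissible columns in any way. ∎

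Without bounds on the parameters, the binary case is essentially the only tractable one, unless P = NP.

**Theorem 3.** *Fix a finite set $\Sigma\subset\mathbb Q$ with $0\in\Sigma$. Deciding whether a matrix with entries in $\Sigma$ and no zero column is $1$-greedy is in P if $|\Sigma|\le2$, and is coNP-complete if $|\Sigma|\ge3$. For $\Sigma=\{-1,0,1\}$, it is coNP-complete even if only one column has negative entries.*

Multiplying $A$ by a nonzero scalar preserves $1$-greediness. So the case $|\Sigma|\le2$ is the binary case. For hardness it suffices to treat $\{0,1,-\lambda\}$ with $\lambda\ge1$, and $\{0,1,\lambda\}$ with $\lambda>1$. Both reductions start from the same graph.

### 4.1 A greedy graph that encodes a formula

Satisfiability remains NP-complete when each variable $\xi$ has one negated occurrence $\xi^0$ and two unnegated occurrences $\xi^1,\xi^2$ (cf. [17]). To obtain this form, give each occurrence its own variable, join the copies of a variable by a cycle of implications, and complement variables where necessary.

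Given such a formula, define a graph $G$ with vertex set $V$. It has a vertex $s_C$ for each clause $C$, a vertex $t_o$ for each unnegated occurrence $o$, and vertices $p_o,q_o$ for every occurrence $o$. Let $X$ consist of all vertices $s_C$ and $t_o$. The edges are listed in the following groups, in any order within a group:

1. $p_oq_o$ for each occurrence $o$;
2. $q_os_C$ for each occurrence $o$, where $C$ is its clause;
3. $p_ot_o$ for each unnegated occurrence $o$;
4. $p_{\xi^0}t_{\xi^1}$ and $p_{\xi^0}t_{\xi^2}$ for each variable $\xi$;
5. all edges $t_os_C$.

The graph is bipartite, with the $t$'s and $q$'s on one side.

Extending a given set to a minimal vertex cover is known to be NP-complete in bipartite graphs [2]. Here we need in addition a $1$-greedy edge order. The complete bipartite graph in group 5, which provides it, is a device from hardness proofs for domination in chordal bipartite graphs [15, 5].

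**Lemma 4.** *(a) The vertex-edge incidence matrix $B$ of $G$ is $1$-greedy.*

*(b) If the formula is satisfiable, some minimal vertex cover of $G$ contains $X$.*

*(c) If it is unsatisfiable, every minimal cover $y$ of a set $S\subseteq V$, with respect to $B$ and $c=1$, satisfies $y(X)\le|X|-1$.*

*Proof.* (a) By Section 3.1, it suffices to show that if an edge $vw$ precedes the edges $vv'$ and $ww'$, then $v'w'$ is an edge. Suppose that $vw$ is in group 1, is in group 5, or is the first group 4 edge of its variable. Then $v'$ and $w'$ lie in $X$ on opposite sides, so they are adjacent. Every other edge has an end that meets no later edge.

(b) Given a satisfying assignment, let $I$ contain $q_o$ for each true literal occurrence $o$, and $p_o$ for each false one. This set is independent. Each $s_C$ has a neighbour in $I$. So does $t_{\xi^i}$, namely $p_{\xi^i}$ if $\xi$ is false and $p_{\xi^0}$ if $\xi$ is true. Extend $I$ to a maximal independent set and take the complement.

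(c) Since $B$ is totally unimodular, $y$ is a convex combination of incidence vectors of minimal vertex covers of $G[S]$. It suffices to show that none of these contains $X$.

Suppose that one does. Its complement $I$ in $S$ is independent, avoids $X$, and contains a neighbour of every vertex of $X$. Set $\xi$ true exactly when $p_{\xi^0}\in I$. Each clause has an occurrence $o$ with $q_o\in I$, and hence $p_o\notin I$. If $o=\xi^0$, then $\xi$ is false. If $o=\xi^i$ with $i\in\{1,2\}$, the neighbour of $t_o$ in $I$ must be $p_{\xi^0}$, so $\xi$ is true. Thus the formula is satisfied, a contradiction. ∎

For a set $Z$ of new rows, let $B'$ consist of the columns $1_z$ for $z\in Z$, followed by the columns of $B$. It is $1$-greedy, being a direct sum of $1$-greedy matrices. Its minimal covers of $S$ are the minimal covers of $S\cap V$ for $B$, extended by $1$ on $S\cap Z$.

### 4.2 Entries of opposite signs

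Let the entries be $0,1,-\lambda$ with $\lambda\ge1$. Take $|Z|=\lceil1+\lambda(|X|-1)\rceil$, so that

$$|Z|-\lambda(|X|-1)\ \ge\ 1\ >\ |Z|-\lambda|X| .\tag{6}$$

Let $A$ be $B'$ with the additional last column $w=1_Z-\lambda1_X$.

Every incompatible pair involves $w$, so (S) holds with $l$ a unit column. If $w$ belongs to $F(S)$, then $Z\subseteq S$. In that case $w$ does not lead $S$, and its covering constraint follows from those of the unit columns. Hence $A$ and $B'$ have the same leaders and the same minimal covers.

By Theorem 1 for $B'$, condition (C2) holds for $A$, and so does (C1) for all columns other than $w$. For $w$, condition (C1) says that $|Z|-\lambda y(X)\ge1$ for every minimal cover $y$ of $E$. By (6) and Lemma 4, this holds exactly when the formula is unsatisfiable. So $A$ is $1$-greedy exactly in that case.

### 4.3 Entries of equal signs

Let the entries be $0,1,\lambda$ with $\lambda>1$. Let $\ell$ be the least integer with $\delta:=(1-1/\lambda)^\ell\le1/|X|$, and take

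$$|Z|=\lfloor1/\delta\rfloor-|X|+1 .$$

Both $\ell$ and $|Z|$ are polynomially bounded, as $\lambda$ is fixed. Add new rows $H=\{\eta_1,\dots,\eta_\ell\}$. The columns of $A$ are, in this order:

1. $w=1_{X\cup Z}$;
2. $B'_j+1_H$ for the columns $B'_j$ of $B'$, in their order;
3. $D_\ell,\dots,D_1$, where $D_i=1_{\{\eta_1,\dots,\eta_{i-1}\}}+\lambda1_{\eta_i}$.

We apply Remark (1) after Theorem 1.

Suppose first that the formula is satisfiable, and let $Q\supseteq X$ be a minimal vertex cover of $G$. Put $y_{\eta_i}=(1-1/\lambda)^{i-1}/\lambda$, put $y=\delta$ on $Q\cup Z$, and put $y=0$ elsewhere. All $D_i$ are tight, and $y(H)=1-\delta$. Moreover,

$$y^Tw=\delta(\lfloor1/\delta\rfloor+1)>1 .$$

It follows that $y$ is a minimal cover of the set of all rows. Since $w$ leads that set, $A$ is not $1$-greedy.

Conversely, suppose that $A$ is not $1$-greedy. Then there are a row set $S$ with leader $k$ and a minimal cover $y$ of $S$ with $y^TA_k>1$. In particular, $k$ is not tight.

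Put $\sigma=y(H)$. If $\sigma>0$, let $\eta_i$ be the last element of $H$ in $\operatorname{supp}y$. A tight column through $\eta_i$ has entries at least $1$ on $\eta_1,\dots,\eta_i$. So $\sigma\le1$ in every case.

If $A_k=D_i$, no other column of $F(S)$ meets $\eta_i$. Then $y_{\eta_i}=0$ and $y^TA_k\le\sigma\le1$, a contradiction. So $A_k$ is of the first or second kind, and $y$ is positive somewhere on $V\cup Z$.

The column $w$ is not a tight column, since it is either the leader or outside $F(S)$. Therefore every positive coordinate of $y$ in $V\cup Z$ lies in a tight column of the second kind. It follows that $H\subseteq S$ and $\sigma<1$. It also follows that the restriction of $y$ to $V\cup Z$ is $(1-\sigma)y'$, where $y'$ is a minimal cover of $S\setminus H$ for $B'$.

If $A_k=B'_j+1_H$, then $j$ leads $S\setminus H$ for $B'$. As $B'$ is $1$-greedy, $y^TA_k\le(1-\sigma)+\sigma=1$, again a contradiction. Hence $A_k=w$.

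Let $\sigma_i=y(\{\eta_1,\dots,\eta_i\})$, with $\sigma_0=0$. The covering constraint for $D_i$ gives $1-\sigma_i\le(1-1/\lambda)(1-\sigma_{i-1})$. Thus $1-\sigma\le\delta$, and

$$1<y^Tw\le\delta\big(|Z|+y'(X)\big).$$

By the choice of $|Z|$, this forces $y'(X)>|X|-1$. By Lemma 4(c), the formula is satisfiable.

Together with Section 4.2 and Corollary 2, this proves Theorem 3. ∎

### 4.4 The dependence on the column length

The exponent of the running time in Corollary 2 grows with $\Delta$. This cannot be avoided unless FPT = W[1].

**Proposition 2.** *For nonnegative rational matrices, both "$1$-greedy" and "greedy" are coNP-complete, and their negations are W[1]-hard with parameter $\Delta$.*

*Proof.* Let a graph with vertex classes $V_1,\dots,V_r$ be given, where $r\ge2$. Deciding whether some independent set meets every class is NP-complete and W[1]-hard with parameter $r$ [3].

Take one row for each vertex and additional rows $1,\dots,r$. The columns are the incidence vectors of the following sets, in this order:

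1. the edges, each with an integer cost at least twice every later cost;
2. the set $\{1,\dots,r\}$, with cost $r-1$;
3. the pairs $\{i,v\}$ with $v\in V_i$, with cost $1$.

Then $\Delta=r$, and the costs can be chosen with polynomial encoding length. Let $c'$ arise from these costs $c$ by setting a final segment, possibly empty, to zero.

Suppose that $k,S,y$ violate (C2) for $c'$. Then $k$ is not tight, so each positive $y_e$ is at most the cost of a later tight column through $e$. This excludes that $k$ is an edge. It also excludes that $k$ is a pair $\{i,v\}$, since then $y_v=0$ and $y_i\le c'_k$. So $k$ is the set $\{1,\dots,r\}$, and all of $y_1,\dots,y_r$ are positive. Hence $S$ contains no edge and meets every class.

Conversely, let $I$ be an independent set meeting every class. Then $S=I\cup\{1,\dots,r\}$ and $y=1_{\{1,\dots,r\}}$ violate (C2) for $c$.

Now divide each column by its cost. If no such $I$ exists, the resulting matrix is greedy. Otherwise it is not even $1$-greedy. ∎

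One question remains open. Corollary 1(b) characterizes the ternary matrices that are greedy for all monotone costs, and Corollary 2 recognizes them for fixed $d$. We do not know whether they can be recognized in polynomial time when $d$ is unbounded. The dual polyhedra involved resemble those of the binary case, for which (2) also gives a polynomial test [7], and the reduction of Section 4.2 applies only to unit costs. For background on the complexity notions used here, see [3, 4].

## References

1. N. Alon, S. Cosares, D.S. Hochbaum, R. Shamir: An algorithm for the detection and construction of Monge sequences. Linear Algebra Appl. 114/115, 669–680 (1989).
2. K. Casel, H. Fernau, M. Khosravian Ghadikolaei, J. Monnot, F. Sikora: Extension of vertex cover and independent set in some classes of graphs and generalizations. arXiv:1810.04629 (2018).
3. M. Cygan, F.V. Fomin, Ł. Kowalik, D. Lokshtanov, D. Marx, M. Pilipczuk, M. Pilipczuk, S. Saurabh: Parameterized Algorithms. Springer (2015).
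4. M.R. Garey, D.S. Johnson: Computers and Intractability. Freeman (1979).
5. P. Damaschke, H. Müller, D. Kratsch: Domination in convex and chordal bipartite graphs. Inform. Process. Lett. 36, 231–236 (1990).
6. U. Faigle, A.J. Hoffman, W. Kern: A characterization of nonnegative box-greedy matrices. SIAM J. Discrete Math. 9, 1–6 (1996).
7. U. Faigle, W. Kern, B. Peis: On greedy and submodular matrices. In: Theory and Practice of Algorithms in (Computer) Systems, LNCS 6595, Springer (2011).
8. U. Faigle, W. Kern, B. Peis: Greedy oriented flows. Algorithmica 80, 1298–1314 (2018).
9. A. Frank: Increasing the rooted connectivity of a digraph by one. Math. Programming 84, 565–576 (1999).
10. M.X. Goemans, D.P. Williamson: The primal-dual method for approximation algorithms and its application to network design problems. In: Approximation Algorithms for NP-Hard Problems, D.S. Hochbaum, ed., PWS, 144–191 (1997).
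11. A.J. Hoffman: On simple linear programming problems. In: Convexity, Proc. Sympos. Pure Math. 7, AMS, 317–327 (1963).
12. A.J. Hoffman: On greedy algorithms that succeed. In: Surveys in Combinatorics, I. Anderson, ed., Cambridge Univ. Press, 97–112 (1985).
13. A.J. Hoffman, A.W.J. Kolen, M. Sakarovitch: Totally-balanced and greedy matrices. SIAM J. Alg. Discrete Methods 6, 721–730 (1985).
14. A.J. Hoffman, A.C. Tucker: Greedy packing and series-parallel graphs. J. Combin. Theory Ser. A 47, 6–15 (1988).
15. H. Müller, A. Brandstädt: The NP-completeness of Steiner tree and dominating set for chordal bipartite graphs. Theoret. Comput. Sci. 53, 257–265 (1987).
16. R. Rudolf: On Monge sequences in $d$-dimensional arrays. Linear Algebra Appl. 268, 59–70 (1998).
17. C.A. Tovey: A simplified NP-complete satisfiability problem. Discrete Appl. Math. 8, 85–89 (1984).
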